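# Fundamental Error Bounds for Bearing-only Formation Control with Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how small the ultimate error of a bearing-only formation can be made by any control law. The agents are single integrators with a common orientation and clock, a speed limit $U$, and arbitrary disturbances bounded by $F$. For an undirected, infinitesimally bearing rigid network with at most one leader, exact bearings and $F<U$, we prove that the infimum of the worst-case relative error is exactly $F/U$, whatever the size, shape and dimension. An explicit law without communication approaches this value from every initial configuration. For an arbitrary directed network with a generic target, small $F/U>0$ and small bearing noise $\delta$, we prove that the optimal error is of order $\delta$, of order $F/U+\sqrt\delta$, or infinite, and we characterize the networks in each class.

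**Index Terms**—Formation control, bearing rigidity, directed networks, robustness, fundamental limits.

## I. Introduction

Bearing-only formation control steers a group of agents to a prescribed pattern using only the directions to their neighbors. For undirected networks, bearing rigidity [2] and localizability [3] decide when these directions determine the pattern, and gradient laws stabilize it [4], [5]. For directed networks, convergence is known for structures such as leader-first follower graphs [6], while cycles can destabilize the standard laws [7], [8].

Bae, Kwon, Lim and Ahn [1] asked how the formation error depends on time-varying exogenous disturbances. With fixed leaders and small disturbances, they obtained a computable bound. Their leaderless bound is local, uses range measurements, and contains eigenvalues evaluated along the unknown trajectory. They left directed networks open. Later, adaptive sliding-mode laws were shown to reject bounded disturbances in undirected rigid networks with two or more leaders [9]. In the recent leaderless counterpart [10], the scale is driven by the disturbance, whose dilating component must therefore be restricted.

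However, each of these works analyzes particular laws. To our knowledge, the best error attainable by any law has not been determined. Two known ideas show that the class of useful laws is large. Motion reveals distances, as in the circular maneuvers of [11] and the persistently exciting formations of [12]–[14]. Motion also carries messages, as in decentralized control [15], [16] and robot computing [17]. We use both ideas. The difficulty is that the disturbance corrupts the motion used for measuring, and this motion consumes the speed needed to oppose the disturbance.

The main contribution of this paper is a pair of results in which a lower bound for all laws is matched by a globally convergent law. The agents are single integrators with a common orientation and clock, and the error is the largest relative error of an inter-agent displacement.

1. For undirected, infinitesimally bearing rigid networks with at most one leader and exact bearings, the optimal ultimate error is $F/U$ for every $F<U$ (Theorem 1). The bearing error can be made arbitrarily small at the same time. The direction of the disturbance is unrestricted, and trajectories are not assumed to be collision-free. For small $F/U$, the same value holds for leaderless, strongly connected rigid networks (Corollary 1).
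2. For arbitrary directed networks with generic targets, small $F/U>0$ and small noise $\delta$, there are exactly three behaviors (Theorem 3). The optimal error has order $\delta$ if the subnetwork reachable from each follower is localizable. It has order $F/U+\sqrt\delta$ for every other rooted network. It is infinite if the network is not rooted.

Section II fixes the notation. Sections III and IV treat undirected and directed networks, respectively. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Basic graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes. An edge $(i,j)$ means that agent $i$ measures the bearing of agent $j$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The nodes are divided into leaders $\mathcal V_L$, possibly none, and followers $\mathcal V_F\neq\emptyset$. Leaders have no outgoing edges. The network is *undirected* if every edge between two followers is present in both directions.

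For a follower $i$, let $\mathcal G^i$ be the subgraph induced by $i$ and the nodes reachable from $i$. No edge leaves $\mathcal G^i$. A network with leaders is *rooted* if every follower can reach a leader. A leaderless network is *rooted* if some node, called a root, is reachable from all the others.

For a configuration $p\in\mathbb R^{nd}$ with $d\ge2$, put
$$z_{ij}=p_j-p_i,\qquad \ell_{ij}=\|z_{ij}\|,\qquad g_{ij}=z_{ij}/\ell_{ij}.$$
We number the adjacent pairs by $k=1,\dots,m$ and orient each one arbitrarily. For the $k$th pair $(i,j)$, we write $z_k,\ell_k,g_k$ and $\Delta_kv=v_j-v_i$. A star refers to the target $p^*$, whose points are distinct. Finally,
$$L=\max_{i,j}\ell_{ij}^*,\qquad \tilde p_i=p_i-p_i^*,\qquad \beta(p)=\max_k\|g_k-g_k^*\|.$$

### B. Background knowledge

For a unit vector $g$, let $P_g=I_d-gg^T$. A *flex* is a vector $v\in\mathbb R^{nd}$ with $P_{g_k^*}\Delta_kv=0$ for all $k$. Since $\partial g_k/\partial z_k=P_{g_k}/\ell_k$, the flexes form the null space of the Jacobian of the bearings at $p^*$.

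**Definition 1** ([2]). The framework $(\mathcal G,p^*)$ is *infinitesimally bearing rigid*, or *rigid* for short, if every flex is the sum of a translation and a multiple of $p^*$.

**Definition 2** ([3]). The framework is *localizable* if zero is the only flex that vanishes on the leaders. Equivalently, the follower block $\mathcal B_{ff}$ of the undirected bearing Laplacian is positive definite.

The underlying graph of a rigid framework is connected, and a localizable framework has at least two leaders. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the network and the target.

**Lemma 1.** If the framework is rigid and $\beta=\beta(p)$ is sufficiently small, then there is $s>0$ such that $\|z_{ij}-sz_{ij}^*\|\le C\beta s$ for all $i,j$.

*Proof.* The linear map $v\mapsto(P_{g_k^*}\Delta_kv)_k$ is bounded below on a complement of the flexes. Hence, for some $s\in\mathbb R$,
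$$b:=\max_{i,j}\|z_{ij}-sz^*_{ij}\|\le C\max_k\|P_{g_k^*}z_k\|\le C\beta(b+|s|L).$$
For small $\beta$, this gives $b\le C\beta|s|$. If $s\le0$, then $g_k^{*T}z_k\le0$, which is impossible for small $\beta$. ∎

## III. Undirected formation control with exogenous disturbances

### A. Problem statement

The leaders stay at their target positions, with $u_i=f_i=0$. Each follower obeys
$$\dot p_i=u_i+f_i,\qquad \|u_i\|\le U. \tag{1}$$

**Assumption 1.** The disturbances are measurable and $\|f_i(t)\|\le F$ for each $i$. The measurement of $g_{ij}$ is a unit vector $y_{ij}$ with $\angle(y_{ij},g_{ij})\le\delta$. If $p_i=p_j$, it is an arbitrary unit vector.

**Assumption 2.** The agents share an orientation and a clock. The data $\mathcal G,p^*,U,F,\delta$ are available for the design.

A *law* chooses sampling times $0=t_0<t_1<\cdots\to\infty$. It determines $u_i$ on $[t_l,t_{l+1})$ as an arbitrary function of the measurements of agent $i$ at $t_0,\dots,t_l$. Thus memory, switching and arbitrarily fast sampling are allowed, and there is no communication channel. A *run* is a closed-loop trajectory, for any initial follower positions and any disturbances and measurements satisfying Assumption 1.

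We define the *formation error* as
$$e(p)=\max_{i\ne j}\frac{\|z_{ij}-z_{ij}^*\|}{\ell^*_{ij}}.$$
It measures both shape and scale, and $e(p)<1$ excludes collisions.

**Problem 1.** With $\theta=F/U$, determine
$$E^*(\theta,\delta)=\inf_{\text{laws}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}e(p(t)).$$

Rescaling time shows that $U$ and $F$ enter only through $\theta$. If $\theta\ge1$, the disturbance $f=-u$ freezes any initial configuration, so $E^*=\infty$. In this section, $0\le\theta<1$, and constants may also depend on $\theta$.

We first state a lower bound that holds for every graph.

**Lemma 2.** If there is at most one leader, then every law has a noise-free run with $p(0)=p^*$ and $\limsup_{t\to\infty} e(p(t))\ge\theta$.

*Proof.* Let agent 1 be the leader if there is one. Let $q$ be a run from $p^*$ without disturbance or noise, and let $u$ be its input. We may assume that $B=\sup_{i,t}\|q_i-q_1\|$ is finite, since otherwise $q$ is the required run. Put $\eta(t)=\theta(1-\exp(-Ut/B))$. Define two trajectories starting at $p^*$ by
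$$\dot p_1^\pm=(1\pm\eta)u_1,\qquad p_i^\pm=p_1^\pm+(1\pm\eta)(q_i-q_1).$$
They have the same bearings and collocations as $q$. They satisfy (1) with the same input and with
$$f_i=\pm\big(\eta u_i+\dot\eta(q_i-q_1)\big),\qquad \|f_i\|\le\eta U+\dot\eta B=F.$$
Hence both are runs. For any pair of agents,
$$(1-\eta)(z^+_{ij}-z^*_{ij})-(1+\eta)(z^-_{ij}-z^*_{ij})=2\eta z^*_{ij}.$$
Therefore $\max\{e(p^+),e(p^-)\}\ge\eta(t)$, and $\eta(t)\to\theta$. ∎

The proof uses only that equal measurements produce equal inputs. It therefore also applies to centralized laws and to well-posed continuous-time laws.

### B. Probing control law

A *probe* of an edge $(i,j)$ consists of $M$ consecutive time intervals. In the $l$th interval, the inputs move $z_{ij}$ along a straight segment $a\nu_l$ with $\|\nu_l\|=1$, while $\int\|f_j-f_i\|\,dt\le\vartheta a$ for a given $\vartheta<1$. Let $y^0,\dots,y^M$ be the measurements at the endpoints of the intervals. With $\Lambda=10L$ and $a/0=\infty$, agent $i$ computes
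$$\varphi=\max_l\angle(y^{l-1},y^l),\qquad \hat\ell=\min\{a/\varphi,\Lambda\}.$$

**Lemma 3.** Suppose that $4\Lambda\delta\le a$ and that $|\nu_l^Ty^0|\le\gamma$ for some $l$. Let $\ell\ge0$ be the distance at the start of the probe, and put $\mu=\gamma\Lambda+3Ma+8\Lambda^2\delta/a$. Then
$$\ell\ge(1-\vartheta)\hat\ell-\mu,\qquad\text{and}\qquad \ell\le(1+\vartheta)\hat\ell+\mu\ \text{ if }\hat\ell<\Lambda. \tag{2}$$

*Proof.* During the probe, the distance stays within $2Ma$ of $\ell$. Project the displacement of $z_{ij}$ in the $l$th interval by $P_{y^{l-1}}$. Since $|\nu_l^Ty^{l-1}|\le\gamma+M\varphi$, the projection has norm at least $a(1-\gamma-M\varphi-\vartheta)$. The two endpoints have projections of norm at most $(\ell+2Ma)\delta$ and $(\ell+2Ma)(\varphi+\delta)$, even at a collocation. Hence
$$a(1-\vartheta-\gamma)\le(\ell+3Ma)(\varphi+2\delta).$$
With $b=2\delta\hat\ell/a\le1/2$, we have $\varphi+2\delta\le a(1+b)/\hat\ell$. The first inequality in (2) follows from $1/(1+b)\ge1-b$.

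For the second, we have $\varphi=a/\hat\ell$ and may assume $\ell>2Ma$. In each interval, $z_{ij}$ travels at most $(1+\vartheta)a$, at distance at least $\ell-2Ma$ from the origin. Thus $\varphi-2\delta\le(1+\vartheta)a/(\ell-2Ma)$, and
$$\ell-2Ma\le\frac{(1+\vartheta)\hat\ell}{1-b}\le(1+\vartheta)\hat\ell+\frac{8\Lambda^2\delta}{a}.\qquad∎$$

For $0<\alpha\le1$ and $0<\varepsilon<(1-\theta)/2$, define
$$\psi(x)=\min\{1,\varepsilon x^{-\alpha}\},\qquad w(x)=\begin{cases}1-\psi(x),&0\le x<1,\\ 1+\varepsilon,&x\ge1,\end{cases}$$
where $\psi(0)=1$. The proposed law repeats a round with two phases.

*Probing.* Fix $M\ge2$ equally spaced unit vectors $\nu_l$ on a great circle. The adjacent pairs are probed one at a time, while the other agents apply zero input. The two agents apply the opposite inputs $\pm U\nu_l$ for a time $a/(2U)$, for $l=1,\dots,M$. If one is a leader, the other moves alone for a time $a/U$. Each follower of the pair records its own ratio $x_{ij}=\hat\ell_{ij}/\ell^*_{ij}$. Lemma 3 applies with $\vartheta=\theta$ and $\gamma=\pi/M$, and every commanded path is closed.

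*Correction.* Each follower samples its bearings and, for a time $h$, applies
$$u_i=U\frac{\xi_i}{\|\xi_i\|},\qquad \xi_i=\sum_{j\in\mathcal N_i}\big(w(x_{ij})y_{ij}-g^*_{ij}\big), \tag{3}$$
with $u_i=0$ if $\xi_i=0$.

For $w\equiv1$, the vector $\xi_i$ is the gradient law of [4], [5] studied in [1]. A range estimate can be wrong by a factor that does not vanish, so $w$ is designed to depend on it only weakly.

With $\alpha$ and $\varepsilon$ fixed, we choose in turn $h$ small, $M$ large, $a$ small and $\delta$ small. We write $o(1)$ for terms that these choices make arbitrarily small, uniformly in the configuration. Let $p$ and $p^+$ be the configurations at the starts of two successive corrections, and put $\lambda_k=\ell_k/\ell_k^*$ at $p$. By (2), each estimate $x$ of the $k$th pair satisfies
$$\lambda_k\ge(1-\theta)x-o(1),\qquad \lambda_k\le(1+\theta)x+o(1)\ \text{ if }x<1. \tag{4}$$

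We next construct a Lyapunov function that is flat on the scales that cannot be distinguished. Let $W$ be the continuous nondecreasing function with
$$W(\lambda)=\begin{cases}1-\psi(\lambda),&\lambda\le1-\theta-\varepsilon,\\ 1,&|\lambda-1|\le\theta,\\ 1+\varepsilon,&\lambda\ge1+\theta+\varepsilon,\end{cases}$$
which is affine on the two remaining intervals. Define
$$V(p)=\sum_{k=1}^m\Big[\big(\ell_k-g_k^{*T}z_k\big)+\ell_k^*\int_1^{\lambda_k}(W(\lambda)-1)\,d\lambda\Big]. \tag{5}$$
Both terms in the bracket are nonnegative. With $W_k=W(\lambda_k)$, the gradient of the bracket in $z_k$ is $W_kg_k-g_k^*$. The function $W$ is nonnegative, nondecreasing, bounded, Lipschitz, and zero near the origin. Hence $V$ is convex, and $\nabla V$ is bounded and globally Lipschitz, including at collocations. Put
$$\Gamma=\sum_{i\in\mathcal V_F}\|\nabla_iV\|,\qquad S=\sum_k\max\{1-W_k,0\}.$$
We call a pair *short* if $\lambda_k\le1-\theta-\varepsilon$, *long* if $\lambda_k\ge1+\theta+\varepsilon$, and *intermediate* otherwise.

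**Lemma 4.** Let $\kappa=1-(1-\theta)^\alpha$. Let $\chi=1$ if some pair is intermediate, and $\chi=0$ otherwise. Then
$$V(p^+)-V(p)\le-Uh\big[(1-\theta)\Gamma-4\kappa S-C\varepsilon\chi-o(1)\big]. \tag{6}$$

*Proof.* The commanded probing paths are closed, so $\|p_i^+-p_i-hu_i\|\le Uh(\theta+o(1))$. From (3),
$$\nabla_iV^Tu_i\le-U\|\nabla_iV\|+2U\|\xi_i+\nabla_iV\|.$$
Since $\nabla V$ is bounded and Lipschitz, it follows that
$$V(p^+)-V(p)\le-Uh\Big[(1-\theta)\Gamma-2\sum_{(i,j)\in\mathcal E}|w(x_{ij})-W(\lambda_{ij})|-o(1)\Big].$$
Each pair occurs at most twice in this sum. We bound its terms using (4).

For a long pair, $x\ge1$, so the term is zero.

For an intermediate pair, both $x$ and $\lambda_k$ are at least $(1-\theta)/8$, so the term is at most $C\varepsilon$.

For a short pair, $x<1$, and $\lambda_k$ is within $o(1)$ of some $\lambda'\in[(1-\theta)x,(1+\theta)x]$. The ratio $\psi(x)/\psi(\lambda')$ lies in $[(1-\theta)^\alpha,(1+\theta)^\alpha]$. By concavity, this interval is contained in $[1-\kappa,1+\kappa]$. Since $\psi$ is Lipschitz, the term is at most $\kappa(1-W_k)+o(1)$.

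Summing these bounds gives (6). ∎

### C. Stability analysis for leaderless formation control system

The following theorem shows that Lemma 2 is exact.

**Theorem 1.** Consider the law (3) on an undirected rigid network with at most one leader. Let Assumptions 1–2 hold with $F<U$. There are $\alpha$ and $C$ with the following property. For every sufficiently small $\varepsilon$, one can choose $h,M,a$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, every run enters in finite time and remains in the set
$$\mathcal S_a=\{p:\ e(p)\le F/U+C\varepsilon,\ \ \beta(p)\le C\varepsilon\}.$$
Furthermore,
$$E^*(\theta,0)=\lim_{\delta\to0}E^*(\theta,\delta)=\frac FU. \tag{7}$$

*Proof.* Let agent 1 be the leader if there is one. Translation invariance gives $\nabla V^Tv=\sum_{i\in\mathcal V_F}\nabla_iV^T(v_i-v_1)$. Since the graph is connected, for every $v$,
$$\Big|\sum_k(W_kg_k-g_k^*)^T\Delta_kv\Big|\le\Gamma\sum_k\|\Delta_kv\|. \tag{8}$$
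The choices $v=p^*$ and $v=p$ give
$$\Gamma\sum_k\ell_k^*\ge\sum_k\ell_k^*(1-W_k),\qquad \Gamma\sum_k\ell_k\ge\sum_k\ell_k(W_k-1). \tag{9}$$
Put $K=\sum_k\ell_k^*/\min_k\ell_k^*$. Since $W\le1+\varepsilon$, the first inequality yields $S\le K(\Gamma+\varepsilon)$. Choose $\alpha$ so small that $8\kappa K\le1-\theta$.

The bracket in (6) is then at least $(1-\theta)\varepsilon/4$ in each of the following cases.

(i) $\Gamma\ge C_1\varepsilon$ for a sufficiently large constant $C_1$. Indeed, the bracket is always at least $(1-\theta)\Gamma/2-C\varepsilon-o(1)$.

(ii) All pairs are long. Then $S=\chi=0$, and (9) gives $\Gamma\ge\varepsilon$.

(iii) All pairs are short. Then $\chi=0$ and $1-W_k\ge\varepsilon$ for all $k$. So (9) gives $S\le K\Gamma$ and $\Gamma\ge\varepsilon$.

Suppose that none of these cases holds. We show that $V\le C\varepsilon^2$. Since $\Gamma<C_1\varepsilon$, we have $S\le C\varepsilon$, and thus $|W_k-1|\le C\varepsilon$ for all $k$. In particular, no neighbors are collocated, and (8) gives
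$$\Big|\sum_k(g_k-g_k^*)^T\Delta_kv\Big|\le C\varepsilon\sum_k\|\Delta_kv\|. \tag{10}$$
With $v=p^*$, this yields $\beta^2\le C\varepsilon$. Hence Lemma 1 provides a scale $s>0$. With $v=p-sp^*$, (10) becomes
$$\frac12\sum_k(\ell_k+s\ell_k^*)\|g_k-g_k^*\|^2\le C\varepsilon\beta s.$$
This improves the estimate to $\beta\le C\varepsilon$, so $|\lambda_k-s|\le C\varepsilon s$ for all $k$.

Some pair is not long and some pair is not short. Therefore $|s-1|\le\theta+C\varepsilon$, and $|\lambda_k-1|\le\theta+C\varepsilon$ for all $k$. In (5), the first term equals $\ell_k\|g_k-g_k^*\|^2/2\le C\varepsilon^2$. The integrand has modulus at most $C\varepsilon$ and vanishes outside an interval of length $C\varepsilon$. Thus $V\le C_2\varepsilon^2$ for a constant $C_2$.

Consequently, $V$ falls by at least $Uh(1-\theta)\varepsilon/4$ from one correction to the next whenever $V>C_2\varepsilon^2$. It varies by only $o(1)$ within a round. After a finite time, we therefore have $V\le2C_2\varepsilon^2$ permanently.

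Each integral in (5) is at least $\varepsilon(|\lambda_k-1|-\theta-\varepsilon)$. So the bound on $V$ implies $|\lambda_k-1|\le\theta+C\varepsilon$. The lengths are then bounded below, and the first terms of (5) give $\beta\le C\varepsilon$. By Lemma 1, $\|z_{ij}-sz_{ij}^*\|\le C\varepsilon$ for all $i,j$, with $|s-1|\le\theta+C\varepsilon$. Hence $p\in\mathcal S_a$.

Letting $\varepsilon\to0$ and using Lemma 2 proves (7). ∎

**Remark 1.** The leaderless laws of [1], [2], [10] apply zero input when $g=g^*$. Starting from $p^*$, the disturbance $f_i=\pm c(p_i^*-p_1^*)$ then dilates or collapses the formation without any reaction, however small $c$ is. Their worst-case formation error is thus infinite for every $F>0$.

**Remark 2.** Equation (7) is a design rule. With exact bearings, a tolerance $\tau<1$ can be met if $U>F/\tau$, and cannot be met if $U<F/\tau$. Once the network is rigid, additional edges, a communication channel or a single fixed leader do not change this threshold.

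### D. Stability analysis for leader-fixed follower formation control system

With two or more leaders, exact rejection by sliding-mode laws is known for collision-free trajectories [9]. We show that the law (3) attenuates the disturbance arbitrarily well under the necessary condition $F<U$ alone.

**Theorem 2.** Consider the law (3) on an undirected localizable network. Let Assumptions 1–2 hold with $F<U$. Then the first conclusion of Theorem 1 holds with $\mathcal S_a$ replaced by $\mathcal S_b=\{p:e(p)\le C\varepsilon\}$. In particular, $E^*(\theta,0)=0$.

*Proof.* Put $b=\max_i\|\tilde p_i\|$. We have $\|P_{g_k^*}z_k\|^2\le2\ell_k(\ell_k-g_k^{*T}z_k)$, so localizability gives $V\ge cb^2/(1+b)$. Convexity and $V(p^*)=0$ give $V\le\Gamma b$. Hence
$$\Gamma\ge cb/(1+b). \tag{11}$$
If $b\le\min_k\ell_k^*/4$, then all $\lambda_k\ge1/2$ and $S\le C\varepsilon$. Otherwise, (11) gives $S\le m\le K\Gamma$ for a constant $K$ depending only on the framework.

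Choose $\alpha$ with $8\kappa K\le1-\theta$. By (6), $V$ falls by a fixed amount in each round unless $\Gamma\le C\varepsilon$. In the latter case, (11) gives $b\le C\varepsilon$, and so $V\le\Gamma b\le C\varepsilon^2$. As before, $V\le C\varepsilon^2$ holds permanently after a finite time. This implies $b\le C\varepsilon$. ∎

## IV. Directed formation control with exogenous disturbances

### A. Problem statement

We keep the model of Section III-A and allow any directed graph.

**Problem 2.** Determine the order of $E^*(\theta,\delta)$ for small $\theta>0$ and $\delta\ge0$.

Let $R^i(p)$ be the Jacobian of the bearings of $\mathcal G^i$ with respect to its follower positions. We call the target *regular* if, with the leaders fixed, every $R^i$ has constant rank near $p^*$. Multiplying each block row by $\ell_k^3$ makes $R^i$ polynomial. Hence all targets outside a proper algebraic subset are regular, and this is the sense in which we use the word generic.

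### B. Stability analysis for directed formation control system

Suppose that the network is rooted. If it is leaderless, let agent 1 be a root. In that case we analyze the motion in a frame translating with velocity $f_1$, in which $p_1(0)=p_1^*$. In both cases, the leaders or the root are undisturbed, and the other disturbances are bounded by $2F$. Each other agent selects as its *parent* the next node on a shortest path to a leader or to the root. The length of this path is its *depth*.

Time is divided into slots of length $a/U$. A round has $N$ slots, where $N$ depends only on the framework. In each slot but the last, at most one agent applies a nonzero input, and these moves come in out-and-back pairs. In the last slot, every agent with a parent commands a *step* of length at most $a$. We take $\theta\le1/(32N)$. Then the disturbance displaces an agent by at most $a/16$ in a round, and each agent stays within $2a$ of its position at the start of the round.

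We use the following estimate. If $\|x\|\ge4a$, the unit vector $\nu$ is within $60^\circ$ of $-x$, and $\|b\|\le a/8$, then
$$\|x+a\nu+b\|\le\sqrt{\|x\|^2-a\|x\|+a^2}+a/8\le\|x\|-a/4. \tag{12}$$

In each round, an agent $i$ with parent $j$ probes $(i,j)$ by moving a distance $a$ perpendicular to $y^0$ and back. It then forms $\zeta_i=\hat\ell y^0-z_{ij}^*$. Given a threshold $r_i$, its step is *forced* to be $a\zeta_i/\|\zeta_i\|$ if $\|\zeta_i\|\ge4r_i$. Otherwise the step is *free*. We assume $4\Lambda\delta\le a$ and put
$$\rho=2\theta\Lambda+11a+8\Lambda^2\delta/a.$$

We state two lemmas for the later analysis.

**Lemma 5.** Let $\rho\le r_i\le L$, and suppose that the parent $j$ of $i$ ultimately satisfies $\|\tilde p_j\|\le r_i$. Then, whatever the free steps, ultimately $\|\tilde p_i\|\le7r_i$. Moreover, in every sufficiently late round with a forced step, $\|\tilde p_i\|\ge2r_i$ and the step is within $30^\circ$ of $-\tilde p_i$, where $\tilde p_i$ is taken at the start of the round.

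*Proof.* Let $z=z_{ij}$ at the start of a late round, so that $-\tilde p_i=z-z_{ij}^*-\tilde p_j$. Let $\Pi$ be the projection onto the ball of radius $\Lambda$, which is 1-Lipschitz. Lemma 3 with $M=2$, $\gamma=0$ and $\vartheta=2\theta$ gives $\|\hat\ell y^0-\Pi(z)\|\le\rho$.

If $\|z\|\le\Lambda$, then $\|\zeta_i+\tilde p_i\|\le2r_i$. So a forced step has the stated properties, and a free step occurs only when $\|\tilde p_i\|<6r_i$.

If $\|z\|>\Lambda$, then $\zeta_i$ is within $2L$ of $\Pi(z)$, and $-\tilde p_i$ is within $2L$ of $z$. Both have norm at least $8L$ and are within $\arcsin(1/5)<15^\circ$ of $z$. The step is thus forced and has the stated properties.

By (12), $\|\tilde p_i\|$ falls by at least $a/4$ in every late round that starts with $\|\tilde p_i\|\ge6r_i$. Hence ultimately $\|\tilde p_i\|\le6r_i+4a\le7r_i$. ∎

For a number $r$ with $\rho\le r\le7^{-n}L$, we give the agents of depth $l$ the threshold $7^{l-1}r$. By induction on the depth, every run ultimately satisfies
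$$\max_i\|\tilde p_i\|\le7^nr. \tag{13}$$

The next lemma relays measurements through motion. The number of slots must be independent of the precision, because the disturbance accumulates during a round.

**Lemma 6.** There are $r_0>0$ and a protocol using $N_0$ slots per round, with $r_0$ and $N_0$ depending only on the framework, such that the following holds for sufficiently small $\theta$, $a$ and $\delta/a$. Suppose that ultimately $\max_i\|\tilde p_i\|\le r_0$. Then, before the last slot of every sufficiently late round, each follower $i$ knows within $Ca$ all the bearings of $\mathcal G^i$ at the start of that round.

*Proof.* Fix a unit vector $\nu$ that is parallel to no $g_k^*$. For small $r_0$, we ultimately have $\|P_{g_k}\nu\|\ge c$ and $c\le\ell_k\le C$. A follower sends the bit 1 by moving by $a\nu$ and back, and the bit 0 by applying zero input. During the outward slot, each observer measures an angle of at least $(c-C\theta)a-2\delta$ in the first case, and at most $C\theta a+2\delta$ in the second. A fixed threshold therefore decodes the bit correctly.

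At the start of each round, the agent measuring an edge rounds its measurement to $Q=\lfloor y/a\rfloor\in\mathbb Z^d$. In late rounds, $Q$ changes by at most a constant from one round to the next. Group the rounds into blocks of $J$ rounds, where $J$ bits suffice to encode $Q$. In each round, the *word* of the edge contains the latest increment of $Q$, replaced by zero if it exceeds that constant. It also contains the next bit of the value that $Q$ had in the first round of the block. The length of a word is independent of $a$.

Each follower keeps a table with one word per edge and fills in the words of its own edges. In each of $n$ passes, every follower in turn sends its table. For each other follower $j$ in $\mathcal G^i$, agent $i$ copies the words of $j$ from a fixed neighbor on a shortest path to $j$. After $n$ passes, it holds the current words of all edges of $\mathcal G^i$. This takes a bounded number $N_0$ of slots.

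At the end of a block, a receiver resets its copy of $Q$ to the decoded initial value plus the subsequent increments. In the other rounds, it adds the latest increment. After one complete late block, all copies are therefore exact and remain so. Finally, $\|aQ-g\|\le\sqrt d\,a+\delta\le Ca$. ∎

The following theorem solves Problem 2 for regular targets.

**Theorem 3.** Consider the system (1) on any directed network under Assumptions 1–2. There are $c,C,\theta_0,\delta_0>0$, depending only on the network and the target, such that the following hold for $0<\theta\le\theta_0$ and $0\le\delta\le\delta_0$.

(a) If $(\mathcal G^i,p^*)$ is localizable for every follower $i$, then
$$c\delta\le E^*(\theta,\delta)\le C\delta.$$

(b) If the network is rooted and some $(\mathcal G^i,p^*)$ is not localizable, then $c\sqrt\delta\le E^*(\theta,\delta)\le C(\theta+\sqrt\delta)$. If, in addition, the target is regular or there is at most one leader, then
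$$c\Big(\frac FU+\sqrt\delta\Big)\le E^*(\theta,\delta)\le C\Big(\frac FU+\sqrt\delta\Big).$$

(c) If the network is not rooted, then $E^*(\theta,\delta)=\infty$.

*Proof.* *Upper bound in (b).* Take $a=\theta+\sqrt\delta$, $r=\rho$, and zero free steps. Then $\rho\le C(\theta+\sqrt\delta)$, and (13) gives the bound.

*Upper bound in (a).* The network is rooted, and each $R^i(p^*)$ is injective. Let $\Omega^i$ be the set of configurations of $\mathcal G^i$ with the leaders in place and the followers within $r_0$ of their targets. After decreasing $r_0$, the bearing map $g^i$ of $\mathcal G^i$ satisfies
$$\|p-p'\|\le C\|g^i(p)-g^i(p')\|,\qquad p,p'\in\Omega^i. \tag{14}$$
Fix $r=7^{-n}\min\{r_0,L\}$. Take $a=K_0\delta$ with a large constant $K_0$, or take $a$ arbitrarily small if $\delta=0$. For small $\theta_0$ and $\delta_0$, we have $\rho\le r$, so (13) and Lemma 6 apply.

Agent $i$ selects a configuration in $\Omega^i$ that best fits the relayed bearings. By (14), this gives an estimate of $\tilde p_i$ with error at most $C_3a$ in all late rounds. Its free step has length $a$ and is opposite to this estimate. Whenever $\|\tilde p_i\|\ge\max\{2C_3,4\}a$, both free and forced steps are within $30^\circ$ of $-\tilde p_i$. By (12), ultimately $\|\tilde p_i\|\le Ca$.

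*Lower bounds in $\delta$.* Suppose that a law has worst-case ultimate error less than $E$. We may assume that $E$ is below a small constant. Let $q$ be a run without disturbance or noise, with $e(q(t))\le E$ for $t\ge T$. Choose a node set $\mathcal U$ and a vector $v$ on it, vanishing on the leaders, as follows.

- In (a), take $\mathcal U=\mathcal V$ and any such $v\ne0$.
- In (b) with at most one leader, take $\mathcal U=\mathcal V$ and the flex $v_j=p_j^*-p_1^*$, where agent 1 is the leader if there is one.
- In (b) with more leaders, take the nodes of a non-localizable $\mathcal G^i$ and a nonzero flex of $\mathcal G^i$ vanishing on its leaders.

In the first and third cases $\mathcal U$ contains a leader, so $v$ is never a translation. Normalize it so that $\|v_j-v_l\|=\ell_{jl}^*$ for some distinct $j,l\in\mathcal U$. Since no edge leaves $\mathcal U$, every run on $\mathcal U$ extends to a run of the network.

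Let $\eta(t)$ be zero until $T$, rise slowly to $3E$, and then stay constant. Consider $p=q+\eta v$ on $\mathcal U$, with the inputs and measurements of $q$. The required disturbance $\dot\eta v$ is admissible for a slow enough rise, since $F>0$. The pair $j,l$ ultimately has relative error at least $2E$. Thus $p$ cannot be a run, so some bearing of $p$ differs from that of $q$ by an angle greater than $\delta$.

This angle is always at most $CE$, which proves the lower bound in (a). If $v$ is a flex, then $\Delta_kv=\sigma_kz_k^*$ for scalars $\sigma_k$, and
$$z_k(p)=(1+\eta\sigma_k)z_k(q)+\eta\sigma_k\big(z_k^*-z_k(q)\big).$$
The angle is then at most $CE^2$, which gives $E\ge c\sqrt\delta$ in (b).

*Lower bound in $\theta$.* With at most one leader, Lemma 2 applies. Otherwise, keep the above notation and assume that the target is regular. Let $X(p)$ be the orthogonal projection of $v$ onto $\mathrm{Null}(R^i(p))$. By constant rank, $X$ is smooth near $p^*$, and $X(p^*)=v$. Its flow $\Psi_\eta$ preserves all bearings of $\mathcal G^i$. For $t\ge T$, we have $\|q-p^*\|\le CE$, and hence
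$$\|\Psi_\eta(q)-q-\eta v\|\le CE^2,\qquad \|D\Psi_\eta(q)-I\|\le CE.$$
Put $p=q$ before $T$ and $p=\Psi_{\eta(t)}(q)$ afterward. This trajectory has the bearings of $q$. It satisfies (1) with the same input and with
$$f=(D\Psi_\eta(q)-I)u+\dot\eta X(p).$$
For a slow enough rise, $\|f\|\le CEU+F/2$. The ultimate error is at least $2E-CE^2>E$, so $f$ cannot be admissible. Therefore $E\ge c\theta$. Together with the previous bound, this proves (b).

*Case (c).* With leaders, some $\mathcal G^i$ contains no leader. Without leaders, there are two disjoint nonempty node sets with no outgoing edges. In either case, translating the initial positions of one such set by $b$ translates its whole trajectory by $b$. The leaders, or the other set, are unaffected. One of the two runs has ultimate error at least $\|b\|/(2L)$, and $b$ is arbitrary. ∎

The exact value in Theorem 1 also extends to directed networks when the disturbance is small.

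**Corollary 1.** Consider a leaderless network with $(2,1)\in\mathcal E$. Suppose that, for every $i\ge3$, the subnetwork $\mathcal G^i$ contains agents 1 and 2 and is rigid at $p^*$. Then $E^*(\theta,0)=F/U$ for all sufficiently small $\theta>0$. In particular, this holds for every strongly connected rigid network.

*Proof.* Lemma 2 gives the lower bound. For the upper bound, use the above rounds with root 1 and a small fixed $r$, and let all agents take part in the relay. Add one slot in which agents 1 and 2 perform the probe of Section III-B, with segments of length at most $a/M$. This motion is open-loop, so agent 1 need not see agent 2. The step of agent 2 is always $c_0a$ along $w(x_{21})y_{21}-g_{21}^*$, for a small constant $c_0$.

Take $\theta$ so small that $2N\theta\le c_0/2$. For the rigid pair $\{1,2\}$, (4) is unchanged. Moreover, (6) holds with $Uh=c_0a$ and with the coefficient $1-\theta$ of $\Gamma$ replaced by $1/2$. This replacement affects only the choice of $\alpha$ and of the constants in Theorem 1. Hence, for any $0<\varepsilon'\le\theta$, the parameters can be chosen so that, for all small $a$, ultimately
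$$|s-1|\le\theta+\varepsilon',\qquad \|g_{21}-g_{21}^*\|\le\varepsilon',\qquad\text{where } s=\ell_{21}/\ell_{21}^*.$$
For small $\theta$, this gives $\|\tilde p_2\|\le r$. Thus (13) and Lemma 6 apply.

At the start of a round, $p_1=p_1^*$. Put $\bar p_i=p_i-p_1^*-s(p_i^*-p_1^*)$. For $i\ge3$, rigidity makes the differential of $g^i$ injective at $p^*$ on the manifold $\{p_1=p_1^*,\ \ell_{21}=\ell_{21}^*\}$. So (14) holds locally on this manifold. Applying it to the configuration rescaled by $1/s$ about $p_1^*$, agent $i$ estimates $\bar p_i/s$ within $Ca$. It takes its free steps, of length $a$, opposite to this estimate.

Since $\|\bar p_i-\tilde p_i\|\le2\theta L\le r$, Lemma 5 shows that forced steps are within $60^\circ$ of $-\bar p_i$. For small $c_0$, the disturbance and the change of $s$ together move $\bar p_i$ by at most $a/8$ per round. By (12), ultimately $\|\bar p_i\|\le Ca$ for $i\ge3$. Also $\|\bar p_2\|\le C\varepsilon'$. Hence ultimately $e(p)\le\theta+C(\varepsilon'+a)$, and both $\varepsilon'$ and $a$ are arbitrarily small. ∎

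## V. Examples

The following examples are direct applications of the theorems.

### A. Leaderless formation with exogenous disturbances

Consider five agents with ten undirected edges in the plane, as in the simulation of [1], and a non-collinear target. If $F=0.1U$ and the bearings are exact, the optimal formation error is 10%. It remains 10% for any rigid undirected leaderless network of a thousand agents in space.

### B. Directed formations with exogenous disturbances

Let agents 1 and 2 be leaders, and let no three target points be collinear. Take the edges $(3,1),(4,1),(4,2)$. Adding $(3,4)$ gives case (a) of Theorem 3, whereas adding $(4,3)$ gives case (b) with a regular target. The two networks have the same matrix $\mathcal B_{ff}$. Reversing one edge thus changes the optimal error from order $\delta$ to order $F/U+\sqrt\delta$.

Next take the edges $(3,1),(3,2),(5,1),(5,2)$ and the cycle $(4,3),(3,5),(5,4)$. Every $\mathcal G^i$ is the whole network, which is localizable. The optimal error has order $\delta$, although agent 4 measures only one bearing.

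Finally, let a single follower see two leaders, with its target between them on their segment. This target is neither localizable nor regular. Applying Theorem 2 to arbitrarily close non-collinear targets gives $E^*(\theta,0)=0$. The regularity hypothesis in Theorem 3(b) therefore cannot be dropped.

## VI. Conclusion

This work studied the smallest ultimate error that bearing-only control of single integrators can guarantee under bounded disturbances. For undirected rigid networks with at most one leader and exact bearings, it equals $F/U$ whenever $F<U$. For directed networks with regular targets and small disturbance and noise, its order is decided by rootedness and by the localizability of the reachable subnetworks.

The proposed laws need a common clock and switch faster as the optimum is approached. They tolerate transient collisions but do not prevent them, and the constants in Theorem 3 are not optimized. Open questions include large disturbances on directed networks, the exact order at non-regular targets with several leaders, and agents with acceleration limits.
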